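# A sharp median-delay condition for the global stability of single-bottleneck RCP without queue feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two round-trip times, Abuthahir and Raina showed that the Rate Control Protocol (RCP) without queue feedback loses local stability in a super-critical Hopf bifurcation. This leaves open whether large oscillations can coexist with a stable equilibrium. We study the global dynamics of the protocol on a single bottleneck. Its fluid model is the logistic equation with a constant gain $r$ and an arbitrary bounded distribution of constant delays. We prove that the equilibrium is globally asymptotically stable whenever $r$ times the *median* delay is at most $1$, however long the delays of the slower half of the flows may be. The constant $1$ cannot be increased, and no lower quantile gives a condition of this kind. We then consider two equally weighted delays whose ratio exceeds an absolute constant, which we do not compute. In that case global stability holds exactly up to and including the Hopf threshold. Just beyond the threshold, the long-run mean square deviation of every solution is at most proportional to the excess gain.

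## 1. Introduction

In the Rate Control Protocol (RCP), a router advertises a common rate to its flows and adjusts that rate according to the spare capacity and the queue size [5, 7]. Each adjustment takes one round-trip time to have an effect, so the router divides its gain by the mean round-trip time.

Abuthahir and Raina [1] examined whether the queue term should be kept, using a single bottleneck with two round-trip times. They found that the Hopf bifurcation can be sub-critical with queue feedback and is super-critical without it. On this basis they recommended dropping the queue term. The property behind this recommendation is a global one: a stable equilibrium should not coexist with a large oscillation. A normal form cannot establish it.

The local threshold in [1] raises a further question. When the longer delay tends to infinity, the critical gain tends to the reciprocal of the shorter delay. The mean delay, by which RCP scales its gain, becomes irrelevant. We show that this behaviour extends to the non-linear equation and to every bounded delay distribution.

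The model without queue feedback is a delayed logistic equation with gain $r$. Earlier stability conditions for it are of three kinds.

The first kind bounds the largest delay. For one delay $\tau$, Wright [15] proved global stability when $r\tau\le3/2$; see [9] for extensions. The sharp constant $\pi/2$ was reached with computer assistance in [2, 13].

The second kind bounds the mean delay $\overline T$. The condition $r\overline T<\pi/2$ gives local stability for every distribution [4, 7], and Krisztin [8] obtained related conditions for variable delays. For RCP, Voice, Abuthahir and Raina [14] proved global stability when $r\overline T<1/2$.

The third kind allows arbitrary delays in terms that are dominated by another term. Lenhart and Travis [10] proved global stability when the dominating term has no delay. Linear tests allow it a small delay [3], but this allowance shrinks with the margin of dominance. For example, for $\dot u(t)=-r_1u(t-\tau_1)-r_2u(t-\tau_2)$, the test in [3, Corollary 8] that is independent of $\tau_2$ requires $(r_1+r_2)\tau_1+r_2/r_1<1$. It gives nothing for the equal weights of [1].

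Theorem 1 below proves global stability whenever $rm\le1$, where $m$ is the median delay. No margin of dominance is needed. Both the constant and the quantile are optimal over the class of all bounded distributions. The theorem contains the condition of [14], because $m\le2\overline T$, and it allows $r\overline T$ to be arbitrarily large. For a single delay it is weaker than Wright's condition.

Theorem 3 returns to the two-delay model of [1]. When the ratio of the delays is sufficiently large, it shows that the local and global thresholds coincide. It also shows that all solutions remain small in mean square just beyond that threshold.

The proofs add up inequalities that hold after integration in time, as in the method of integral quadratic constraints [11]. The main additional ingredients are a cubic identity, which couples the past load with its mirror image in the future, and a pairing of each slow flow with a fast one.

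Section 2 describes the model. Section 3 proves the median condition. Section 4 treats the Hopf threshold for two delays, and Section 5 summarizes the results and what remains open. The calculations for Section 4 are in the Appendix.

## 2. Models

Consider one link of capacity $C$ with target utilization $\gamma$, shared by $n$ flows with round-trip times $\tau_1,\dots,\tau_n$ of mean $\overline T$. Without queue feedback, the advertised rate satisfies [1, 7]
$$
\dot R(t)=\frac{aR(t)}{\gamma C\,\overline T}\Big(\gamma C-\sum_{i=1}^nR(t-\tau_i)\Big),
$$
where $a>0$ is the protocol parameter. With $x=nR/(\gamma C)$ and $r=a/\overline T$, this becomes
$$
\dot x(t)=r\,x(t)\big(1-y(t)\big),\qquad y(t)=\int x(t-s)\,d\mu(s). \tag{1}
$$
Here $\mu$ is the distribution of the round-trip times. We allow any Borel probability measure on a bounded interval $[0,H]$. Its median is
$$
m=\min\{s:\ \mu([0,s])\ge\tfrac12\}.
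$$

Initial data are continuous and non-negative on $[-H,0]$, with $x(0)>0$. The solution is then positive and exists for all $t\ge0$, since $\dot x\le rx$. The equilibrium $x=1$ is *globally asymptotically stable* if it is stable and every such solution tends to it.

The model of [1] has $\mu=\frac12(\delta_{\tau_1}+\delta_{\tau_2})$ with $0<\tau_1\le\tau_2$, so that $m=\tau_1$. For this model put
$$
\vartheta=\frac{\pi\tau_1}{\tau_1+\tau_2},\qquad \kappa=\frac{2a\sin\vartheta}{\pi}=r\tau_1\frac{\sin\vartheta}{\vartheta}. \tag{2}
$$
The linearization is exponentially stable if and only if $\kappa<1$ [1, 12].

For every $\kappa>1$ the equilibrium is unstable. To see this, put $d=(\tau_2-\tau_1)/2$. The characteristic roots satisfy $r=-\lambda e^{\lambda\overline T}/\cosh(\lambda d)$, and $i\pi/(2\overline T)$ is a root at $\kappa=1$. The derivative of $\log r$ with respect to $\lambda$ is $1/\lambda+\overline T-d\tanh(\lambda d)$, which has real part $\overline T>0$ on the imaginary axis. Hence roots cross that axis only from left to right as $r$ increases.

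## 3. Global Stability Analysis

### 3.1 The median condition

**Theorem 1.** *Let $\mu$ be a probability measure on a bounded interval $[0,H]$, with median $m$. If $r>0$ and $rm\le1$, then the equilibrium $x=1$ of (1) is globally asymptotically stable.*

In terms of the protocol, the condition is $a\le\overline T/m$. If the router divides by the median instead of the mean, it is $a\le1$.

**Proposition 2.** *Let $r>0$.*

1. *If $rm>1$, there is a distribution with median $m$ for which the equilibrium is unstable.*
2. *If $q<1/2$, there is a distribution with mass $q$ at zero delay for which the equilibrium is unstable.*

*Proof.* For the first claim take $\tau_1=m$ in (2). As $\tau_2\to\infty$, we have $\kappa\to rm>1$. For the second take $\mu=q\delta_0+(1-q)\delta_\tau$. The characteristic equation is $\lambda+rq+r(1-q)e^{-\lambda\tau}=0$. Since $1-q>q$, it has a root with positive real part for large $\tau$ [6]. ∎

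### 3.2 Complete solutions

Call a solution of (1) *complete* if it is defined on $\mathbb R$ and lies between two positive constants. The following reduction is standard.

**Lemma 1.** *Every solution lies between two positive constants for $t\ge0$. If $x\equiv1$ is the only complete solution, then it is globally asymptotically stable. If $rm\le21/20$, every complete solution satisfies $x\le2e^{2/5}<3$.*

*Proof.* Let $t\ge H$. If $x(t)>e^{rH}$, then $\dot x\le rx$ gives $x>1$ on $[t-H,t]$, so $\dot x(t)<0$. Thus $x$ has an upper bound $X$, and $\dot x\ge-rXx$. In the same way, $x(t)<e^{-rXH}$ implies $\dot x(t)>0$. This proves the first claim.

By the Arzelà–Ascoli theorem, every sequence of translates $x(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence converging locally uniformly to a complete solution. If that solution must be $1$, then $x(t)\to1$.

Suppose that stability fails. Then, for some $\varepsilon\in(0,1)$, there are solutions $x_n$ whose initial data tend to $1$ and which first reach distance $\varepsilon$ from $1$ at times $t_n$. Continuous dependence gives $t_n\to\infty$. A limit of $x_n(t_n+\cdot)$ on $(-\infty,0]$, continued forward, is a complete solution with $|x(0)-1|=\varepsilon$. This proves the second claim.

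For the last claim, pass to a limit of translates so that $X=\sup x$ is attained at $t=0$. Then $y(0)=1$, and $\dot y\le ry$ gives $y(-\sigma)\ge e^{-r\sigma}$ for $\sigma\ge0$. For $0\le s\le m$,
$$
\log\frac X{x(-s)}=r\int_0^s\big(1-y(-\sigma)\big)\,d\sigma\le rs-1+e^{-rs}\le\tfrac1{20}+e^{-21/20}<\tfrac25 .
$$
Hence $1=y(0)\ge\frac12Xe^{-2/5}$. ∎

Fix a complete solution and put
$$
\hat y(t)=\int x(t+s)\,d\mu(s),\qquad z=y-1,\qquad\hat z=\hat y-1,\qquad v=\sqrt x,\qquad w=v-1 .
$$
Then $\dot x=-rxz$ and $\dot w=-rvz/2$. Every function of time used below is bounded and depends continuously on the values of $x$ in a bounded window around $t$.

For two such functions, write $F\preceq G$ if both of the following hold:

- $\int_{-T}^T(F-G)\,dt$ is bounded above as $T\to\infty$;
- in the case that $x(t)\to1$ as $t\to\pm\infty$, its upper limit is at most $0$.

Write $F\simeq G$ if $F\preceq G$ and $G\preceq F$. The relation $\preceq$ is transitive, is preserved by non-negative linear combinations, and follows from $F\le G$. We use three further rules.

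**(a)** A function is $\simeq$ each of its translates.

**(b)** A time derivative is $\simeq0$.

**(c)** A real quadratic form with constant coefficients in finitely many translates of $w$ and $\dot w$ is $\preceq0$ if its Fourier symbol is non-positive.

In (a) and (b) the integral reduces to boundary terms. For (c), apply Plancherel's theorem to $\chi w$, where $\chi$ is a smooth cut-off of fixed profile, equal to $1$ on $[-T,T]$ and to $0$ outside $[-T-1,T+1]$. The error is at most a constant times the supremum of $w^2+\dot w^2$ near $\pm T$. All these errors are uniform when the shifts range over a bounded set, so the relations may be averaged over the shifts.

**Lemma 2.** *If $z^4\preceq0$, then $x\equiv1$.*

*Proof.* The function $z^4$ is integrable and uniformly continuous, so $z\to0$ at $\pm\infty$. Hence $\dot x\to0$, then $y-x\to0$, and so $x\to1$ at $\pm\infty$. The second part of the definition of $\preceq$ now gives $z\equiv0$. Thus $x$ is constant and equals $y=1$. ∎

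### 3.3 The basic estimates

The first lemma contains the cubic identity. It holds for every gain and every distribution.

**Lemma 3.** *For every continuous function $\varphi$ on $(0,\infty)$,*
$$
\varphi(x)z\simeq0,\qquad x\hat z\simeq0,\qquad x(y\hat y-1)\simeq-xz^2 .
$$

*Proof.* The function $\varphi(x)z=-\varphi(x)\dot x/(rx)$ is a derivative. Rule (a), averaged over $\mu$, gives $x\hat y\simeq xy$ and $x\dot y\simeq\dot x\hat y$. Hence $x\hat z\simeq xz\simeq0$, and
$$
0\simeq\frac d{dt}(xy)\simeq\dot x(y+\hat y)=-rxz(2+z+\hat z).
$$
Therefore $xz\hat z\simeq-xz^2$. Finally, $y\hat y-1=z+\hat z+z\hat z$. ∎

The next lemma is where the constant $1$ arises.

**Lemma 4.** *If $0\le r\ell\le1$ and $v_\ell=v(\cdot-\ell)$, then*
$$
4(v-v_\ell)^2+\tfrac13\big((1+y)v-2v_\ell\big)^2\preceq xz^2 .
$$

*Proof.* With $w_\ell=w(\cdot-\ell)$, we have $xz^2=4(\dot w/r)^2$ and $(1+y)v-2v_\ell=2(w-w_\ell-\dot w/r)$. For a frequency $\omega\ge0$, put $\xi=\omega/r$ and $\alpha=\omega\ell\le\xi$. By rule (c), it suffices to show that
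$$
\xi^2-|1-e^{-i\alpha}|^2-\tfrac13|1-e^{-i\alpha}-i\xi|^2=\tfrac23\big(\xi^2+\xi\sin\alpha-4(1-\cos\alpha)\big)\ge0. \tag{3}
$$
The last bracket increases with $\xi$ for $\xi\ge\alpha$, so take $\xi=\alpha$. It then vanishes at $\alpha=0$ and has derivative $\alpha(2+\cos\alpha)-3\sin\alpha$. This derivative is non-negative by the classical Cusa–Huygens inequality. Indeed, $\alpha-3\sin\alpha/(2+\cos\alpha)$ vanishes at $0$ and has derivative $(1-\cos\alpha)^2/(2+\cos\alpha)^2$. ∎

Two algebraic facts connect Lemmas 3 and 4. Define
$$
\Phi(y,p)=\frac{4(4+y)^2p}{3(7p+3)}-2-\frac{(1+y)^2}3,\qquad g(p)=\frac{2(p-1)}{p+1},\qquad f(y)=\Phi(y,y).
$$
Both $\Phi(y,\cdot)$ and $g$ are concave on $[0,\infty)$. With $z=y-1$,
$$
f(y)=z-\frac{4+y}{3+7y}\,z^2,\qquad g(y)=z-\frac{z^2}{1+y}. \tag{4}
$$

**Lemma 5.** *Let $V,\tilde V,y$ be real, let $v_1,v_2>0$, and put $p=(v_1^2+v_2^2)/2$. Then*
$$
\begin{aligned}
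&2(V-v_1)^2+2(\tilde V-v_2)^2+\tfrac13\big((1+y)V-2v_1\big)^2-2(p-1)+V^2\Phi(y,p)+\tilde V^2g(p)\\
&\qquad=\frac{7p+3}{3p}\Big(v_1-\frac{2p(4+y)}{7p+3}V\Big)^2+\frac{p+1}p\Big(v_2-\frac{2p}{p+1}\tilde V\Big)^2 .
\end{aligned} \tag{5}
$$

*Proof.* Write $2(p-1)=(1-1/p)(v_1^2+v_2^2)$ and complete the squares in $v_1$ and $v_2$. ∎

**Lemma 6.** *There is an absolute constant $c_0\in(0,1]$ such that, for $y,\hat y\in[0,3]$,*
$$
Q:=y\hat y-1-f(y)-g(\hat y)\ \ge\ c_0\big(z^4+\hat z^4+(z+\hat z)^2\big),
$$
*where $z=y-1$ and $\hat z=\hat y-1$.*

*Proof.* Put $\rho=\sqrt y$. By (4), $Q$ is the sum of the two expressions
$$
z\hat z+\frac{\hat z^2}{1+\hat y}+2(\rho-1)^2=\frac{\big(\rho(1+\hat y)-2\big)^2}{1+\hat y}
$$
and
$$
\frac{4+y}{3+7y}z^2-2(\rho-1)^2=\frac{(\rho-1)^4(\rho^2+4\rho-2)}{3+7y}.
$$

Suppose that $y\ge1/4$. Then $\rho^2+4\rho-2\ge1/4$, so both expressions are non-negative and $z^4=O(Q)$. Moreover,
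$$
\rho(1+\hat y)-2=\rho\,(\hat z+2-2/\rho)=\rho\,\big(\hat z+z+O(z^2)\big).
$$
Hence $(z+\hat z)^2=O(Q)$, and then $\hat z^4=O(Q)$.

Suppose that $y\le1/4$. Then $\partial Q/\partial\hat y=y-4/(1+\hat y)^2\le0$, so $Q$ is at least its value at $\hat y=3$. That value is $\big((4y-1)^2+y^3\big)/(3+7y)$, which has a positive minimum on $[0,1/4]$. ∎

### 3.4 Proof of Theorem 1

Let $x$ be a complete solution. By Lemma 1, $y$ and $\hat y$ take values in $(0,3)$.

Let $\mu_1$ be the normalized restriction of $\mu$ to $[0,m]$, and put $\mu_2=2\mu-\mu_1$. Since $\mu([0,m])\ge1/2$, the measure $\mu_2$ is also a probability measure. We pair a delay $\ell$ drawn from $\mu_1$ with a delay $h$ drawn from $\mu_2$. Put
$$
p(t)=\frac{x(t-\ell)+x(t-h)}2,\qquad\hat p(t)=\frac{x(t+\ell)+x(t+h)}2=p(t+\ell+h).
$$
Apply (5) with
$$
V=v(t),\qquad v_1=v(t-\ell),\qquad v_2=v(t-h),\qquad\tilde V=v(t-\ell-h).
$$
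Its right side is non-negative. On the left, $(\tilde V-v_2)^2$ is a translate of $(V-v_1)^2$, and $\tilde V^2g(p)$ is a translate of $x\,g(\hat p)$. Since $r\ell\le1$, Lemma 4 gives
$$
0\preceq xz^2-2(p-1)+x\,\Phi(y,p)+x\,g(\hat p).
$$

Now average over $\mu_1\otimes\mu_2$. The averages of $p$ and $\hat p$ are $y$ and $\hat y$. Jensen's inequality and Lemma 3 yield
$$
0\preceq xz^2-2z+x\big(f(y)+g(\hat y)\big)=xz^2-2z+x(y\hat y-1)-xQ\simeq-xQ .
$$
As $x$ is bounded away from zero, Lemma 6 gives $z^4\preceq0$. By Lemma 2, $x\equiv1$, and Lemma 1 completes the proof. ∎

## 4. Global Dynamics at the Hopf Threshold

We return to the two-delay model of [1]. Theorem 1 gives global stability for
$$
a\le\frac{\tau_1+\tau_2}{2\tau_1},\qquad\text{that is,}\qquad\kappa\le\frac{\sin\vartheta}\vartheta .
$$
This is at least the fraction $2/\pi$ of the Hopf gain, and the fraction tends to $1$ as $\tau_2/\tau_1\to\infty$.

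*Numerical Example 1.* Two of the delay pairs used in [1] are $(10,50)$ and $(10,70)$. Their Hopf points are $a=\pi$ and $a\approx4.10$. Theorem 1 gives global stability for $a\le3$ and $a\le4$, respectively. The condition of [14] is $a<1/2$.

*Numerical Example 2.* Suppose that half of the flows have a round-trip time of $10$ ms. The gain $r=100\ \mathrm s^{-1}$ gives global stability whatever the other round-trip times are. If they equal $500$ ms, the usual local condition $r\overline T<\pi/2$ allows only about $6.2\ \mathrm s^{-1}$.

For large delay ratios the remaining gap can be closed.

**Theorem 3.** *There are absolute constants $L$ and $K$ with the following property. Let $\mu=\frac12(\delta_{\tau_1}+\delta_{\tau_2})$ with $\tau_2\ge L\tau_1>0$, and define $\vartheta$ and $\kappa$ by (2).*

1. *The equilibrium of (1) is globally asymptotically stable if and only if $\kappa\le1$.*
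2. *If $1<\kappa\le1+\vartheta^2$, then every solution satisfies*
$$
\limsup_{T\to\infty}\frac1T\int_0^T\big(x(t)-1\big)^2dt\le K(\kappa-1).
$$

The first part is the analogue of Wright's conjecture for these delay ratios. The second part extends the square-root amplitude bound of a super-critical Hopf bifurcation, in mean square, from the bifurcating cycle to all solutions. The proof is in the Appendix.

## 5. Contributions

For the fluid model of RCP without queue feedback on one bottleneck, we proved that $rm\le1$ gives convergence from every admissible initial state. The constant is optimal, and the median is the lowest quantile for which such a condition exists. A router therefore need not reduce its gain, for the sake of stability, on account of the slower half of its flows. We make no claim about the rate of convergence.

For two equally weighted delays of sufficiently large ratio, we proved the global statement suggested by the bifurcation analysis of [1]. No oscillation persists up to the Hopf threshold, and all solutions are small in mean square just beyond it.

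We have not computed $L$, and we have not proved Theorem 3 for all delay ratios. Other open cases are the best constants for quantiles above the median, and networks with several bottlenecks.

## Appendix. Proof of Theorem 3

Instability for $\kappa>1$ was shown in Section 2. If $\kappa\le1-\vartheta^2$, then $r\tau_1\le1$ and Theorem 1 applies. We may therefore assume that $|\kappa-1|\le\vartheta^2$.

Throughout, $\vartheta$ is sufficiently small, and this requirement determines $L$. The letter $K$ and the symbol $O(\cdot)$ refer to absolute constants, independent of $\vartheta$, $\kappa$ and the solution.

Put $c=\cos\vartheta$ and $S=\sin\vartheta$. Rescale time so that $\tau_1=\vartheta$, $\tau_2=\pi-\vartheta$ and $r=\kappa/S$. Let $x$ be a complete solution. Since $r\tau_1\le21/20$, Lemma 1 gives $x<3$.

Subscripts $1$ and $2$ denote delay by $\tau_1$ and $\tau_2$, and a tilde denotes delay by $\pi$. Note that $\hat z(t)=z(t+\pi)$. Put
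$$
u=x-1=2w+w^2,\qquad V=1+cw,\qquad Y=(1+y)V-2v_1 .
$$
Then $|w|\le|u|\le3|w|$ and $V-v_1=cw-w_1$.

### A.1 A frequency inequality

We first replace Lemma 4 by an inequality that is exact at the Hopf frequency $\omega=1$. Let
$$
k=\tfrac2\pi(S-\vartheta c),\qquad\text{so that}\qquad0<k=O(\vartheta^3).
$$

**Lemma 7.** *Fix $\eta\in(0,1/3)$. For all sufficiently small $\vartheta$,*
$$
4(cw-w_1)^2+\eta\big(\kappa vz+2(cw-w_1)\big)^2\preceq\kappa^2xz^2+4k\,w(w_1+w_2).
$$

*Proof.* We have $\kappa vz=-2S\dot w$. By rule (c), it suffices to prove, for $\omega\ge0$, that
$$
S^2\omega^2-|c-e^{-i\omega\vartheta}|^2+k\big(\cos\omega\vartheta+\cos\omega(\pi-\vartheta)\big)\ge\eta B, \tag{6}
$$
where $B=|c-e^{-i\omega\vartheta}-iS\omega|^2$.

For $0<\ell<\pi$, define
$$
P_\ell(\omega)=\omega^2-1-\frac{2(\cos\ell-\cos\omega\ell)}{\ell\sin\ell},
$$
and write $\operatorname{sinc}s=\sin s/s$. Then $P_\ell(1)=0$. The derivative $P_\ell'(\omega)=2\omega\big(1-\operatorname{sinc}(\omega\ell)/\operatorname{sinc}\ell\big)$ has the sign of $\omega-1$ on $(0,\pi/\ell]$. Also $P_\ell(\omega)\ge P_\ell(\pi/\ell)$ for $\omega\ge\pi/\ell$. Hence $P_\ell\ge0$.

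The left side of (6) equals $S^2\big(\theta P_\vartheta+(1-\theta)P_{\pi-\vartheta}\big)$, where
$$
\theta=\frac{\vartheta(2c+k)}{2S}=1-\frac{k(\pi-\vartheta)}{2S}.
$$
Here $\theta<1$, and $\theta\to1$ as $\vartheta\to0$. With $A=S^2P_\vartheta$, it remains to show that $B\le(3+o(1))A$ uniformly in $\omega$.

In terms of $\alpha=\omega\vartheta$,
$$
\begin{aligned}
A&=(\alpha^2-\vartheta^2)\operatorname{sinc}^2\vartheta-2(\cos\vartheta-\cos\alpha)\operatorname{sinc}\vartheta,\\
B&=(\cos\vartheta-\cos\alpha)^2+\alpha^2(\operatorname{sinc}\alpha-\operatorname{sinc}\vartheta)^2 .
\end{aligned}
$$
Both are entire functions of $(\alpha^2,\vartheta^2)$ that vanish to second order at $\alpha^2=\vartheta^2$. Their quotients by $(\alpha^2-\vartheta^2)^2$ are therefore continuous.

At $\vartheta=0$, the quotient for $A$ is $(\alpha^2-2+2\cos\alpha)/\alpha^4$, which is positive and equals $1/12$ at $\alpha=0$. Also $B\le3A$ at $\vartheta=0$, by (3) with $\xi=\alpha$. This proves the claim on bounded sets of $\alpha$. Finally, $B/A\to1$ as $\alpha\to\infty$, uniformly for small $\vartheta$. ∎

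### A.2 What the dissipation controls

Apply (5) to $V,\tilde V,v_1,v_2$, so that $p=y$. Let $D$ be its right side, and define $E\ge0$ by
$$
E^2=D+(x+\tilde x)z^4+x(z+\hat z)^2 .
$$

Inside the squares in $D$, the factors multiplying $V$ and $\tilde V$ are $O(y)$, and each equals $1+z/2+O(z^2)$. The coefficients in front of the squares are at least $\max(1,1/y)$ and are $O(1/y)$. It follows that $E=O(1)$ and that
$$
2=\frac{x_1+x_2}y\le2D+K(V^2+\tilde V^2).
$$
Since $0<V\le v+1-c$, we obtain
$$
1\le K(D+x+\tilde x). \tag{7}
$$
Multiplying (7) by $z^4$ gives $z^2=O(E)$. The definition of $D$ then gives
$$
Y=O(E),\qquad x_1=yV^2+O(E),\qquad x_2=y\tilde V^2+O(E).
$$

Adding the last two relations gives $y(V^2+\tilde V^2-2)=O(E)$. If $y<1/2$, then $z^2=O(E)$ bounds $E$ below. In all cases, therefore, $V^2+\tilde V^2=2+O(E)$. Since $V^2=1+cu-c(1-c)w^2$, this means
$$
u+\tilde u=O\big(E+\vartheta^2w^2+\vartheta^2\tilde w^2\big).
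$$
Using $|\tilde w|\le|\tilde u|$ and absorbing the last term, we get $\tilde w=O(|w|+E)$. With $W=E+\vartheta^2w^2$, we conclude that
$$
u+\tilde u=O(W),\qquad w+\tilde w=O(E+w^2),\qquad u_1=cu+z+cuz+O(W). \tag{8}
$$

Let $W^*$ denote a sum of a bounded number of translates of $W$. Add the last relation in (8) at times $t$ and $t+\pi$, and use the first relation. This gives
$$
z+\hat z+cu(z-\hat z)=O(W^*). \tag{9}
$$
Since $v(z+\hat z)=O(E)$, both $vuz$ and $vu\hat z$ are $O(W^*)$. Delaying the second by $\pi$ gives $\tilde v\tilde uz=O(W^*)$, and hence $\tilde vuz=O(W^*)$. By (7), $1\le K(E+v+\tilde v)$. Therefore
$$
uz=O(W^*),\qquad\text{and so}\qquad u^2z^2\preceq KW^2. \tag{10}
$$

Next let $U=u|u|$. Then $U+\tilde U=O(W)$ and $\dot U=-2r|u|xz=O(|uz|/\vartheta)$. The Cauchy–Schwarz inequality and rule (a) give $(U-\tilde U)^2\preceq\pi^2\dot U^2$. Since $2u^4\le(U+\tilde U)^2+(U-\tilde U)^2$,
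$$
\vartheta^2u^4\preceq KW^2\le K(E^2+\vartheta^4u^4).
$$
For small $\vartheta$ the last term can be absorbed. Together with (10), this yields
$$
W^2+u^2z^2+\vartheta^2u^4\preceq KE^2. \tag{11}
$$

### A.3 Stability up to the threshold

By rule (a), $(\tilde V-v_2)^2\simeq(cw-w_1)^2$. By rule (a) and Lemmas 3 and 6,
$$
xf(y)+\tilde xg(y)\simeq-xz^2-xQ\preceq-xz^2-c_0(E^2-D).
$$
Insert these relations, $z\simeq0$ and Lemma 7 into (5). Since $c_0\le1$, we obtain
$$
c_0E^2\preceq(\kappa^2-1)xz^2+R_1+R_2+R_3, \tag{12}
$$
where
$$
\begin{aligned}
R_1&=\tfrac13Y^2-\eta\big(Y+(\kappa-1)vz+(1-c)wz\big)^2,\\
R_2&=4k\,w(w_1+w_2),\\
R_3&=(V^2-x)f(y)+(\tilde V^2-\tilde x)g(y).
\end{aligned}
$$

*The term $R_1$.* Expanding the square gives
$$
R_1\le(\tfrac13-\eta)Y^2+|Y|\big(|\kappa-1|\,v|z|+\vartheta^2|wz|\big).
$$
Since $Y=O(E)$, we can fix an absolute $\eta<1/3$ for which the first term is at most $c_0E^2/4$. Young's inequality and (11) then give
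$$
R_1\preceq(\tfrac12c_0+K\vartheta)E^2+K(\kappa-1)^2xz^2 .
$$

For the other two terms, put $J=E^2+w^2z^2+|z||w|^3$. Since $\vartheta|z||w|^3\le w^2z^2+\vartheta^2w^4$, relation (11) gives $\vartheta J\preceq KE^2$. By Lemma 3, $zw^2\simeq0$, so (8) gives
$$
z\tilde w^2\simeq z(\tilde w-w)(\tilde w+w)=O\big(|z|(|w|+E)(E+w^2)\big)=O(J). \tag{13}
$$

*The term $R_2$.* Put $N=(w_1^2+w_2^2)/2$, so that $z=w_1+w_2+N$. As $wz\simeq0$,
$$
2w(w_1+w_2)\simeq-2wN=w^2N-uN .
$$
Here $w^2N\preceq w^4$. The functions $uw_1^2$ and $uw_2^2$ are translates of $u_2\tilde w^2$ and $u_1\tilde w^2$, so $uN\simeq z\tilde w^2$. By (11) and (13),
$$
R_2\preceq K\vartheta^3(w^4+J)\preceq K\vartheta E^2 .
$$

*The term $R_3$.* We have $V^2-x=-(1-c)(u+cw^2)$. By (4), both $f(y)$ and $g(y)$ equal $z-z^2/2+O(|z|^3)$. Thus
$$
-\frac{R_3}{1-c}=\big(z-\tfrac12z^2\big)\big(u+\tilde u+cw^2+c\tilde w^2\big)+O\big(|z|^3(|w|+E)\big).
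$$
By Lemma 3, $zu\simeq zw^2\simeq0$ and $z\tilde u\simeq x\hat z-z\simeq0$. The term $z\tilde w^2$ is covered by (13). All remaining terms are $O(J)$, by (8) and $z^2=O(E)$. Hence $R_3\preceq K\vartheta^2J\preceq K\vartheta E^2$.

For small $\vartheta$, relation (12) now becomes
$$
\tfrac14c_0E^2\preceq\big(\kappa^2-1+K(\kappa-1)^2\big)xz^2 .
$$
Since $|\kappa-1|\le\vartheta^2$, it follows that
$$
E^2\preceq K\max(\kappa-1,0)\,z^2. \tag{14}
$$
If $\kappa\le1$, then $z^4\le KE^2\preceq0$. Lemmas 2 and 1 prove the first part of Theorem 3.

### A.4 Amplitude beyond the threshold

Let $0<\kappa-1\le\vartheta^2$. Relations (8) and (10), taken at time $t+\pi$, give $u\hat z=O(W^*)$. By (9), $z+\hat z=O(W^*)$. Also by (8) and (10),
$$
u_1=cu+z+O(W^*),\qquad u_2=2z-u_1=-cu+z+O(W^*).
$$
Evaluating the second relation at time $t+\pi$ gives $u(\cdot+\vartheta)=cu+\hat z+O(W^*)$. Therefore
$$
(u-u_1)^2\simeq u\big(2u-u_1-u(\cdot+\vartheta)\big)=2(1-c)u^2+O(|u|W^*).
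$$

We also have $z=u_1-u+O(\vartheta^2|u|+W^*)$. Young's inequality and (11) now give, for $1\le\Lambda\le\vartheta^{-2}$,
$$
z^2\preceq K\Big(\Lambda\vartheta^2u^2+\frac{E^2}{\Lambda\vartheta^2}\Big).
$$
Insert this into (14), and take $\Lambda$ to be a large absolute constant. Since $\kappa-1\le\vartheta^2$, the term in $E^2$ is absorbed, and $E^2\preceq K(\kappa-1)\vartheta^2u^2$.

By (11), $u^4\preceq\beta u^2$ with $\beta=K(\kappa-1)$. As $2\beta u^2\le u^4+\beta^2$, we conclude that $u^2\preceq\beta$.

Finally, let $x$ be an arbitrary solution. The limits of its translates are complete solutions, so by Lemma 1 it is eventually smaller than $3$. It is also bounded away from zero. Every relation used to derive $u^2\preceq\beta$ therefore holds for integrals over $[t_0,T]$, with $t_0$ large and an error bounded in $T$. Dividing by $T$ proves the second part of Theorem 3. ∎
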